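\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\hP{\widehat{\mathbb{P}}}
\def\hF{\widehat{F}}
\def\tP{\widehat{\mathbb{P}}^{\,\mathrm{tr}}}
\def\ide{\mathrm{Id}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\ES}{ES}

\begin{document}
\title{Risk Sharing with Historical Data:\\ a Sharp Trimming Threshold and an Impossibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
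\noindent Two agents share a position $X$ using lower semicontinuous, law-invariant convex risk measures on $L^1$. The risk measures may take the value $+\infty$, but their inf-convolution is finite at $X$. We estimate it from an i.i.d.\ sample of size $N$ after deleting the $k_N=o(N)$ worst outcomes. For $1\le p<\infty$, the estimator is consistent for all such agents and all $X\in L^p$ if and only if $\liminf_N k_NN^{-1/(p+2)}>0$. The same threshold governs the optimal allocations when one risk measure is strictly convex, and no other choice of the deleted observations lowers it. Without strict convexity, we construct two finite coherent risk measures on $L^p$ for which no estimator converges to an optimal allocation for every $X\in L^p$. For risk measures that are finite on $L^p$, any moment of order above $p$ removes this obstruction.
\end{abstract}

\section{Introduction}
Two agents with risk measures $\rho_1,\rho_2$ wish to divide a financial position $X$ so that their total risk is as small as possible. The best they can achieve is the \emph{inf-convolution}
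\begin{equation}\label{eq:infconv}
V(X):=\rho_1\square\rho_2(X)=\inf\big\{\rho_1(Y_1)+\rho_2(Y_2)\ :\ Y_1,Y_2\in L^1,\ Y_1+Y_2=X\big\}.
\end{equation}
For convex risk measures this formulation goes back to \cite{BE}. Under law invariance and lower semicontinuity, \cite{JST,FS08} proved that the infimum is attained by two increasing functions of $X$. The theorem of \cite{FS08} needs neither finiteness nor strict convexity of the risk measures.

In computations, the law of $X$ is replaced by the empirical law of a sample. Burzoni, Doldi and Monzio Compagnoni \cite{BDM} solve the resulting problem with neural networks. Their Theorem 3.3 shows that the historical values and allocations converge almost surely if $X\in L^p$ with $p<\infty$, both risk measures are \emph{finite} on $L^p$, and one of them is \emph{strictly convex}. We determine what happens when either of these two assumptions is removed.

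For a single risk measure, consistency of the historical estimator is known on $L^p$ \cite{Sha}, on Orlicz hearts \cite{KSZ,Del}, and on Orlicz spaces under a compactness or order continuity condition \cite{Del,GX}. See also \cite{Kan} for bounded laws and \cite{Mas} for linear functions of order statistics. The general theorems of \cite{Sha,KSZ,Del,GX} all require the risk measure to be finite on a function space containing $X$. Removing a fixed fraction of the tail to gain robustness is discussed in \cite{CDS}, and removing $o(N)$ terms is a classical device for sums with infinite mean, see \cite{KS}. We know of no earlier result on how much must be removed to estimate every convex risk measure.

Our main result is Theorem \ref{thm:main}. Suppose that $X\in L^p$ and that $V$ is bounded above on some $L^q$-ball around $X$. The case $q=p$ contains the setting of \cite{BDM}, while $q=\infty$ only says that $V(X)<\infty$. For $q>p$, deleting the $k_N=o(N)$ worst observations gives consistent values for all such problems if and only if
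\[
\liminf_{N\to\infty}\frac{k_N}{N^{\gamma}}>0,\qquad\text{where}\quad \gamma=\frac{s}{1+2s},\quad s=\frac1p-\frac1q.
\]
The same holds for the allocations if $\rho_1$ is strictly convex. Above the threshold the convergence is almost sure. Below it, convergence in probability fails for a suitable position and pair of agents, whichever observations are deleted. In particular, trimming $N^{1/3}$ observations works for every integrable position, and no smaller order does.

To see where the exponent comes from, take $q=\infty$. A law in $L^p$ can have a gap of length almost $u^{-1/p}$ at probability level $u$. About $Nu\pm\sqrt{Nu}$ observations fall beyond the gap, and a surplus raises the Expected Shortfall at level $2u$ by about $u^{-1/p}/\sqrt{Nu}$. This error is not negligible until the surplus $\sqrt{Nu}$ reaches $N^{1/(p+2)}$. Gaps are the worst case, but smooth laws also need polynomial trimming. For Pareto losses of index $a>2$, $q=\infty$ and convergence in probability, Theorem \ref{thm:pareto} gives the sharp exponent $(a-2)/((a-1)(a+2))$.

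Section \ref{sec:strict} turns to strict convexity. Without it there may be many optimal allocations, and one might hope that a good tie-breaking rule converges to one of them. Theorem \ref{thm:nosel} shows that, for a certain pair of finite coherent risk measures on $L^p$, no estimator does so on all of $L^p$. Proposition \ref{prop:sel} shows that, for risk measures finite on $L^p$, a single estimator does so on $\bigcup_{r>p}L^r$.

The negative results are worst-case statements, proved with risk measures built for the purpose. Those of Section \ref{sec:pair} modify the benchmark-adjusted Expected Shortfall of \cite{BMW}. The contamination argument of Section \ref{sec:strict} follows an idea of \cite{BS}, and the role of the extra moment parallels the results of \cite{DP} on testing a mean.

As for notation, the probability space is standard and non-atomic. We write $\P_Y$, $F_Y$ and $F_Y^{-1}$ for the law, distribution function and left quantile function of $Y$, and $F_\Q$ for the distribution function of a law $\Q$. We set $F:=F_X$ and fix a uniform variable $U$ with $X=F^{-1}(U)$. The Wasserstein distance is $W_p(\Q,\P_X)=\|F_\Q^{-1}(U)-X\|_p$. Law-invariant functionals are applied to random variables and to laws alike.

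\section{The theoretical framework}\label{sec:framework}
\begin{definition}
Let $\cR$ be the class of convex, law-invariant, lower semicontinuous (l.s.c.) functionals $\rho:L^1\to(-\infty,\infty]$ such that $\rho(0)=0$, $\rho(Y+c)=\rho(Y)-c$ for $c\in\R$, and $\rho(Y)\le\rho(Z)$ for $Y\ge Z$. We call $\rho$ \emph{coherent} if it is positively homogeneous. We call it \emph{strictly convex} if the convexity inequality is strict for all $Y,Z$ of finite risk whose difference is not constant.
\end{definition}

Every finite law-invariant convex risk measure on $L^p$ is the restriction of a member of $\cR$, see \cite{FS12}. Let $\cG$ be the set of increasing, concave, Lipschitz functions $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$, and put $\rho_g(Y):=-\int_0^1F_Y^{-1}(u)g'(u)\,du$. The choice $g(u)=\min\{u/\alpha,1\}$ gives the Expected Shortfall $\ES_\alpha$, $0<\alpha\le1$. Each $\rho_g$ is a mixture of Expected Shortfalls, is additive on comonotonic variables, and satisfies
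\begin{equation}\label{eq:diff}
\rho_g(Y)-\rho_g(Z)=\int_\R\big(g(F_Y(x))-g(F_Z(x))\big)\,dx.
\end{equation}
By convex duality and the Hardy--Littlewood inequality, each $\rho\in\cR$ has a representation
\begin{equation}\label{eq:dual}
\rho(Y)=\sup_{g\in\cG}\{\rho_g(Y)-c(g)\},\qquad c:\cG\to[0,\infty],\quad\inf c=0,
\end{equation}
see \cite[Sections 4.5--4.6]{FoS} and \cite{FS12}. In particular $\rho(Y)\ge-\E[Y]$.

Let $\cA$ be the set of $f:\R\to\R$ such that $f(0)=0$ and both $f$ and $\ide-f$ are increasing. These functions are $1$-Lipschitz, and $\cA$ is compact for locally uniform convergence. For $Y\sim\Q$ set
\[
J(f|\Q):=\rho_1(f(Y))+\rho_2(Y-f(Y)).
\]
\begin{theorem}[{\cite[Theorem 2.5]{FS08}}]\label{thm:FS}
If $\rho_1,\rho_2\in\cR$, then $V$ is l.s.c., convex, law-invariant and cash additive, and $V(\Q)=\min_{f\in\cA}J(f|\Q)$ for every integrable law $\Q$.
\end{theorem}
Since $V$ is monotone and $-\E\le V\le\rho_1$, we have $V\in\cR$. A minimizer is called an \emph{optimal allocation} for $\Q$. Transfers of cash do not affect $J$, so we compare allocations by
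\[
d_X(f,h):=\inf_{c\in\R}\E|f(X)-h(X)-c|.
\]
By compactness, $d_X$-convergence in $\cA$ is equivalent to locally uniform convergence on the support of $X$, up to additive constants. If $V(X)<\infty$ and $\rho_1$ is strictly convex, any two optimal allocations for $\P_X$ are at distance zero, since otherwise their average would do better.

\begin{definition}
For $q\in[1,\infty]$, condition $(H_q)$ holds at $X$ if there are $\eta>0$ and $K<\infty$ such that $V(X+Z)\le K$ whenever $\|Z\|_q\le\eta$. Throughout, $\theta:=1/q$.
\end{definition}
By monotonicity, $(H_\infty)$ is equivalent to $V(X)<\infty$. By convexity, $(H_q)$ holds if one of the two risk measures is finite, hence continuous, on $L^q$ and $V(\lambda X)<\infty$ for some $\lambda>1$.

The next two lemmas reduce convergence to a one-sided comparison of distribution functions.

\begin{lemma}\label{lem:gamma}
Let $\rho_1,\rho_2\in\cR$. Suppose that $W_1(\Q_N,\P_X)\to0$ and $\limsup_NV(\Q_N)\le V(X)<\infty$, and let $f_N$ be optimal for $\Q_N$. Then $V(\Q_N)\to V(X)$, and every limit point of $(f_N)$ is optimal for $\P_X$. If $\rho_1$ is strictly convex and $f$ is optimal for $\P_X$, then $d_X(f_N,f)\to0$.
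\end{lemma}
\begin{proof}
The variables $Y_N:=F_{\Q_N}^{-1}(U)$ tend to $X$ in $L^1$, so the first claim follows from lower semicontinuity of $V$. If $f_N\to h$ along a subsequence, then dominated convergence gives
\[
\|f_N(Y_N)-h(X)\|_1\le\|Y_N-X\|_1+\|f_N(X)-h(X)\|_1\to0.
\]
Hence $J(h|\P_X)\le\liminf J(f_N|\Q_N)=V(X)$. Compactness and uniqueness give the last claim.
\end{proof}

\begin{lemma}\label{lem:onesided}
Let $\rho_1,\rho_2\in\cR$ satisfy $(H_q)$ at $X$. For an integrable law $\Q$ with distribution function $G$, set
\[
\cE(\Q):=\int_{\{G>F\}}G^{\theta-1}(G-F)\,dx.
\]
If $\cE(\Q)\le\eta$, then $V(\Q)\le V(X)+(K-V(X))\,\cE(\Q)/\eta$.
\end{lemma}
\begin{proof}
Represent $V$ as in \eqref{eq:dual} and fix $g$ with $c(g)<\infty$. Put $v_g:=\rho_g(X)-c(g)\le V(X)$ and $|g|:=\sup_{0<u\le1}u^{-\theta}g(u)$. The variable $Z=-\eta u^{-\theta}\ind_{\{U\le u\}}$ is comonotonic with $X$ and has $\|Z\|_q=\eta$. Thus $v_g+\eta u^{-\theta}g(u)\le V(X+Z)\le K$ for all $u$, that is, $|g|\le(K-v_g)/\eta$.

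Where $G>F$, concavity gives $g(G)-g(F)\le g(G)(1-F/G)\le|g|\,G^{\theta-1}(G-F)$. With $t:=\cE(\Q)/\eta\le1$, formula \eqref{eq:diff} yields
\[
\rho_g(\Q)-c(g)\le v_g+t(K-v_g)\le(1-t)V(X)+tK.
\]
Now take the supremum over $g$.
\end{proof}

\subsection{Two agents who detect errors in the tail}\label{sec:pair}
The lower bounds need agents for whom an error far in the tail changes both the value and the division of the central part of the risk. Put $\Delta_\alpha(Y):=\ES_\alpha(Y)+\E[Y]\ge0$. The functional $\Delta:=\Delta_{1/2}$ is the seminorm $\Delta(Y)=\min_c\|Y-c\|_1$. Put also
\[
S(Y):=\E\Big[\sqrt{1+(Y-\E[Y])^2}\Big]-1.
\]
Then $S$ is strictly convex modulo constants, and $|S(Y)-S(Z)|\le2\Delta(Y-Z)$. Given $X\in L^1$ and $q$, define
\[
T(Y):=\sup_{0<\alpha\le1}\alpha^\theta\big(\Delta_\alpha(Y)-\tfrac12\Delta_\alpha(X)\big),\qquad
D(\Q):=\sup_{0<\alpha\le1}\alpha^\theta\big(\Delta_\alpha(\Q)-\Delta_\alpha(X)\big).
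\]
Both are nonnegative because $\Delta_1=0$. The two agents use
\begin{equation}\label{eq:pair}
\rho_1:=-\E+\tfrac12T+\tfrac1{32}S,\qquad\rho_2:=\rho_1+\tfrac14\Delta.
\end{equation}

\begin{proposition}\label{prop:pair}
Let $X\in L^1$ be unbounded below. The functionals \eqref{eq:pair} are strictly convex members of $\cR$, they are finite and Lipschitz on $L^q$, and $(H_q)$ holds at $X$. The allocation $\ide/2$ is optimal for $\P_X$. Moreover, there is $\eps>0$ such that, for all laws $\Q$ with bounded support:
\begin{enumerate}
\item $V(\Q)\ge\frac12D(\Q)-\int x\,d\Q$;
\item if $W_1(\Q,\P_X)\le\eps$ and $D(\Q)\ge3$, every optimal allocation $f$ for $\Q$ satisfies $d_X(f,\ide/2)\ge\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
The functionals $T,S,\Delta$ are convex, l.s.c., law-invariant, unchanged by adding constants, and zero at $0$. Adding $Z\ge0$ to the argument raises them by at most $\E[Z]$, $2\E[Z]$ and $\E[Z]$ respectively. As $\frac12+\frac1{16}+\frac14<1$, both $\rho_i$ are monotone, so they belong to $\cR$. Strict convexity comes from $S$. H\"older's inequality gives $\alpha^\theta\Delta_\alpha(Z)\le2\|Z\|_q$, whence
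\[
\rho_i(Y+Z)\le\rho_i(Y)+3\|Z\|_q,\qquad Y\in L^1,\ Z\in L^q.
\]
Since $T(X/2)=0$, this also proves $(H_q)$.

For $f\in\cA$ and $Y\sim\Q$, write $Y_1=f(Y)$, $Y_2=Y-Y_1$ and
\[
J(f|\Q)=\tfrac12\big(T(Y_1)+T(Y_2)\big)+R(f|\Q),\qquad R(f|\Q):=-\E[Y]+\tfrac1{32}\big(S(Y_1)+S(Y_2)\big)+\tfrac14\Delta(Y_2).
\]
First take $Y=X$ and let $t:=\Delta(Y_1)-\frac12\Delta(X)$. Then $T(Y_1)\ge t^+/2$, and $\Delta(Y_2)=\frac12\Delta(X)-t$ by comonotonic additivity. Also $S(Y_1)+S(Y_2)\ge2S(X/2)$. Hence $J(f|\P_X)-J(\ide/2|\P_X)\ge(t^+-t)/4\ge0$, and $\ide/2$ is optimal.

For general $\Q$, comonotonic additivity gives $T(Y_1)+T(Y_2)\ge D(\Q)$. Therefore
\begin{equation}\label{eq:Jlow}
J(f|\Q)\ge\tfrac12D(\Q)+R(f|\Q),
\end{equation}
and item 1 follows.

Suppose that item 2 fails for every $\eps$. Then there are boundedly supported $\Q_n$, with optimal allocations $f_n$, such that $W_1(\Q_n,\P_X)\to0$, $D_n:=D(\Q_n)\in[3,\infty)$ and $d_X(f_n,\ide/2)\to0$. Choose $b$ with $\P(X>b)>0$, and set
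\[
h(x):=\tfrac12\min\{(x-b)^+,1\},\qquad f^*:=\ide/2+h\in\cA,\qquad\beta:=\Delta(h(X))>0.
\]
For $Y\sim\Q_n$, the numbers $T(f^*(Y))$ and $T(Y-f^*(Y))$ are the suprema over $\alpha$ of
\begin{equation}\label{eq:pm}
\tfrac12\alpha^\theta\big(\Delta_\alpha(Y)-\Delta_\alpha(X)\big)\pm\alpha^\theta\Delta_\alpha(h(Y)).
\end{equation}
Fix $0<\alpha_0<\P(X<b)$ and let $n$ be large. For $\alpha>\alpha_0$ the first term tends to zero uniformly and the second is at most $\frac12$, so \eqref{eq:pm} is at most $1\le\frac12D_n-\frac12$. For $\alpha\le\alpha_0$ we have $\P(h(Y)=0)\ge\alpha$, so $\Delta_\alpha(h(Y))$ equals $m_n:=\E[h(Y)]\in[0,\frac12]$. In that range \eqref{eq:pm} is at most $\frac12D_n\pm\alpha^\theta m_n$. The sum of the two suprema is thus at most $D_n$ if $\theta=0$, and at most $D_n+\alpha_0^\theta$ if $\theta>0$. As $\alpha_0$ can be arbitrarily small, in both cases
\[
J(f^*|\Q_n)\le\tfrac12D_n+R(f^*|\Q_n)+o(1).
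\]
By \eqref{eq:Jlow} and optimality, $R(f_n|\Q_n)\le R(f^*|\Q_n)+o(1)$. The functional $R$ is $W_1$-Lipschitz in $\Q$, uniformly in $f$, and $R(\cdot|\P_X)$ is $d_X$-Lipschitz. Hence $R(\ide/2|\P_X)\le R(f^*|\P_X)$. But $\Delta(X/2-h(X))=\Delta(X/2)-\beta$, so
\[
R(f^*|\P_X)-R(\ide/2|\P_X)\le\tfrac4{32}\beta-\tfrac14\beta<0,
\]
a contradiction.
\end{proof}

\section{Convergence results}\label{sec:conv}
Let $X_1,X_2,\ldots$ be i.i.d.\ copies of $X\in L^1$, with empirical laws $\hP_N$ and empirical distribution functions $\hF_N$. Throughout this section $k_N$ are integers with
\[
0\le k_N<N,\qquad k_N/N\to0.
\]
The \emph{trimmed law} $\tP_N$ is the empirical law of the observations that remain after the $k_N$ smallest are deleted. Its distribution function is
\begin{equation}\label{eq:trim}
G_N=\frac{(N\hF_N-k_N)^+}{N-k_N}\le\hF_N.
\end{equation}
The lower bounds apply to a wider class of modifications of the sample.

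\begin{definition}
A \emph{$k_N$-correction} is a sequence of random laws $\Q_N$ with bounded supports such that $\sup_x|F_{\Q_N}(x)-\hF_N(x)|\le k_N/N$ for all $N$, and $W_1(\Q_N,\P_X)\to0$ a.s. It may depend on the sample, on the risk measures and on $\P_X$.
\end{definition}

\begin{lemma}\label{lem:delete}
Deleting at most $k_N$ observations, by any measurable rule, gives a $k_N$-correction.
\end{lemma}
\begin{proof}
The resulting law $\Q_N$ is within $k_N/N$ of $\hP_N$ in total variation, so it converges weakly to $\P_X$ a.s. Since $\Q_N\le\frac N{N-k_N}\hP_N$, the strong law gives $\limsup\int|x|\,d\Q_N\le\E|X|$ a.s. These two facts imply $W_1$-convergence \cite[Theorem 6.9]{Vil}.
\end{proof}

In statements about convergence in probability, optimal allocations are understood to be chosen measurably.

\begin{theorem}\label{thm:main}
Let $1\le p<q\le\infty$, $s:=1/p-1/q$ and $\gamma:=s/(1+2s)$.
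\begin{enumerate}
\item Suppose that $\liminf_Nk_N/N^\gamma>0$. Let $X\in L^p$, let $\rho_1,\rho_2\in\cR$ satisfy $(H_q)$ at $X$, and let $f_N$ be optimal for $\tP_N$. Then, almost surely, $V(\tP_N)\to V(X)$ and every limit point of $(f_N)$ is optimal for $\P_X$. If $\rho_1$ is strictly convex and $f$ is optimal for $\P_X$, then $d_X(f_N,f)\to0$ a.s.
\item Suppose that $\liminf_Nk_N/N^\gamma=0$. There are $X\in L^p$ and strictly convex $\rho_1,\rho_2\in\cR$, finite and Lipschitz on $L^q$ and satisfying $(H_q)$ at $X$, with the following property. For every $k_N$-correction $(\Q_N)$, and all optimal allocations $f_N$ for $\Q_N$ and $f$ for $\P_X$,
\[
\limsup_{N\to\infty}V(\Q_N)=+\infty\quad\text{and}\quad\limsup_{N\to\infty}d_X(f_N,f)>0\qquad\text{a.s.}
\]
Moreover, neither $V(\Q_N)-V(X)$ nor $d_X(f_N,f)$ tends to zero in probability.
\end{enumerate}
\end{theorem}

For $q=p<\infty$ no trimming is needed. In that case $(H_p)$ and convexity make $V$ continuous at $X$ in $L^p$, and $W_p(\hP_N,\P_X)\to0$ a.s., so Lemma \ref{lem:gamma} applies. At the other end of the scale we obtain a statement about all risk measures.

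\begin{corollary}
Let $1\le p<\infty$. Then $\rho(\tP_N)\to\rho(X)$ a.s.\ for every $\rho\in\cR$ and every $X\in L^p$ if and only if $\liminf_Nk_NN^{-1/(p+2)}>0$.
\end{corollary}
\begin{proof}
If $\rho(X)=\infty$, convergence follows from lower semicontinuity and Lemma \ref{lem:delete}. Otherwise apply item 1 with $q=\infty$, $\rho_1=\rho$ and $\rho_2(Y)=\operatorname{ess\,sup}(-Y)$, for which $V=\rho$. The converse follows from item 2, since $V\in\cR$.
\end{proof}

We prepare the proof of Theorem \ref{thm:main} with a moment bound and one proposition for each item.

\begin{lemma}\label{lem:binom}
Let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with mean $u$. Put $\mu:=nu$ and $M:=\max_{N\le n}\sum_{i\le N}(\xi_i-u)$. For every $r\ge2$ there is $C_r$ such that, for all $\kappa\ge3r$,
\[
\|(M-\kappa)^+\|_r\le C_r\sqrt\mu\,\min\{1,\mu/\kappa^2\}^2.
\]
\end{lemma}
\begin{proof}
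We use $(M-\kappa)^+\le\min\{M^+,(M^+)^5/\kappa^4\}$. If $\mu\ge1$, the inequalities of Doob and Rosenthal give $\|M^+\|_{5r}\le C\sqrt\mu$, and the claim follows. If $\mu<1$, note that $M\le\sum_i\xi_i$ and $\P(\sum_i\xi_i=j)\le\mu^j/j!$. Hence
\[
\E\big[((M-\kappa)^+)^r\big]\le\sum_{j>\kappa}\frac{j^{5r}}{\kappa^{4r}}\frac{\mu^j}{j!}\le\frac{\mu^{5r/2}}{\kappa^{4r}}\sum_{j\ge1}\frac{j^{5r}}{j!}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Let $p,q,\gamma$ be as in Theorem \ref{thm:main}. If $X\in L^p$ and $\liminf_Nk_N/N^\gamma>0$, then $\cE(\tP_N)\to0$ a.s.
\end{proposition}
\begin{proof}
Almost surely, every $G_N$ vanishes on $\{F=0\}$. The set $\{F>1/2\}$ contributes at most $2W_1(\tP_N,\P_X)$ to $\cE(\tP_N)$, and this tends to zero. It remains to treat $I:=\{0<F\le1/2\}$.

Choose $c>0$ such that, for all large $n$ and $2^{n-1}<N\le2^n$, we have $\kappa_n:=c2^{\gamma n}\le k_N/2$ and $k_N\le N/2$. Let $M_n(x):=\max_{N\le2^n}N(\hF_N(x)-F(x))$. For $N$ in that range, \eqref{eq:trim} gives on $I$
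\[
(G_N-F)^+=\frac{\big(N(\hF_N-F)-k_N(1-F)\big)^+}{N-k_N}\le4\cdot2^{-n}(M_n-\kappa_n)^+.
\]
Since $G_N^{\theta-1}\le F^{\theta-1}$ where $G_N>F$, it suffices to show that
\[
Z_n:=2^{-n}\int_IF^{\theta-1}(M_n-\kappa_n)^+\,dx\longrightarrow0\quad\text{a.s.}
\]
Let $r:=\max\{p,2\}$ and $\lambda:=1-2\gamma>0$, so that $\lambda s=\gamma$. Set $\mu:=2^nF$ and $t:=\mu/\kappa_n^2=c^{-2}2^{\lambda n}F$. Then
\[
\mu^{-1/2}=\kappa_n^{-1}t^{-1/2}=c^{-1-2s}F^st^{-s-1/2}.
\]
Below, $C$ denotes constants that do not depend on $n$. For large $n$, Minkowski's inequality and Lemma \ref{lem:binom} give
\[
\|Z_n\|_r\le C\int_IF^\theta\mu^{-1/2}\min\{1,t\}^2\,dx\le C\int_IF^{1/p}\min\{t,1/t\}^{1/2}\,dx,
\]
where we used $\theta+s=1/p$ and $0<s\le1$. For $j\ge1$ let $\ell_j$ be the length of $\{2^{-j-1}<F\le2^{-j}\}$, and let $a_j:=2^{-j/p}\ell_j$. The last bound becomes
\begin{equation}\label{eq:kernel}
\|Z_n\|_r\le C\sum_{j\ge1}a_j\,2^{-|j-\lambda n|/2}.
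\end{equation}
With $b:=\sup\{x:F(x)\le1/2\}$ we have $\ell_j\le b-F^{-1}(u)$ for all $u\le2^{-j-1}$. Therefore
\[
\sum_ja_j^p\le4\sum_j\int_{2^{-j-2}}^{2^{-j-1}}\big(b-F^{-1}(u)\big)^p\,du\le4\,\E|b-X|^p<\infty.
\]
The matrix $(2^{-|j-\lambda n|/2})_{n,j}$ has bounded row and column sums. By \eqref{eq:kernel} and Jensen's inequality, $\sum_{n\ge n_0}\E[Z_n^r]\le C\sum_ja_j^r<\infty$ for some $n_0$. Hence $Z_n\to0$ a.s.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $p,q,\gamma$ be as in Theorem \ref{thm:main}, and suppose that $\liminf_Nk_N/N^\gamma=0$. There are $X\in L^p$ unbounded below, integers $N_j\uparrow\infty$ and events $E_j$ such that $\lim_j\P(E_j)>0$, infinitely many $E_j$ occur a.s., and every $k_N$-correction satisfies
\[
D(\Q_{N_j})\ge\tfrac12(j-1)-W_1(\Q_{N_j},\P_X)\qquad\text{on }E_j.
\]
\end{proposition}
\begin{proof}
Let $u_0:=1$. We choose $N_1<N_2<\cdots$ inductively and put
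\[
m_j:=\max\{k_{N_j},j\},\qquad u_j:=m_j^2/N_j,\qquad x_j:=j\,m_ju_j^{-\theta}.
\]
By assumption, $N_j$ can be chosen so that
\[
x_ju_j^{1/p}=j\,m_ju_j^s=j\big(m_j/N_j^\gamma\big)^{1+2s}\le u_{j-1}/8.
\]
As $s\le1$, this implies $u_j\le u_{j-1}/8$, and hence $x_j\ge1$. The variable
\[
X:=-\sum_{j\ge1}x_j\ind_{\{U\le u_j\}}
\]
is therefore in $L^p$ and unbounded below. With $y_j:=x_1+\cdots+x_j$ and $y_0:=0$, we have $F=u_j$ on $[-y_j,-y_{j-1})$, and
\begin{equation}\label{eq:deep}
\int_{-\infty}^{-y_j}F\,dx=\sum_{i>j}x_iu_i\le\sum_{i>j}\frac{u_{i-1}}8\le u_j.
\end{equation}
Define
\[
E_j:=\big\{N_j\hF_{N_j}(-y_j)\ge m_j^2+2m_j\big\}\cap\big\{\hF_{N_j}(-y_{j-1})\ge3u_j\big\}.
\]
The first event concerns a binomial variable with mean $m_j^2\to\infty$ and variance $m_j^2(1-u_j)$. Its probability tends to the probability that a standard normal variable exceeds $2$. The probability of the second event tends to one by Chebyshev's inequality, because $u_{j-1}\ge8u_j$ and $N_ju_{j-1}\to\infty$. So $\limsup_jE_j$ has positive probability. It is invariant under finite permutations of the sample, and the Hewitt--Savage law gives it probability one.

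Let $G$ be the distribution function of $\Q_{N_j}$, so that $G\ge\hF_{N_j}-m_j/N_j$. On $E_j$ we have $G\ge u_j(1+1/m_j)$ on $[-y_j,\infty)$ and $G\ge2u_j$ on $[-y_{j-1},\infty)$. With $\alpha:=2u_j$, formulas \eqref{eq:diff} and \eqref{eq:deep} give
\[
\ES_\alpha(\Q_{N_j})-\ES_\alpha(X)=\frac1\alpha\int_\R\big(\min\{G,\alpha\}-\min\{F,\alpha\}\big)\,dx\ge\frac1{2u_j}\Big(\frac{x_ju_j}{m_j}-u_j\Big)=\frac{ju_j^{-\theta}-1}2.
\]
Multiply by $\alpha^\theta\ge u_j^\theta$, and note that the two means differ by at most $W_1(\Q_{N_j},\P_X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For item 1, Proposition \ref{prop:upper} and Lemma \ref{lem:onesided} give $\limsup_NV(\tP_N)\le V(X)$ a.s. The claims then follow from Lemmas \ref{lem:delete} and \ref{lem:gamma}.

For item 2, take $X$ from Proposition \ref{prop:lower} and the associated pair \eqref{eq:pair}. By uniqueness we may assume $f=\ide/2$. Let $\eps$ be as in Proposition \ref{prop:pair}. For large $j$, on the event $E_j\cap\{W_1(\Q_{N_j},\P_X)\le\eps\}$ we have
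\[
V(\Q_{N_j})\ge\tfrac14(j-1)-\E[X]-2\eps,\qquad d_X(f_{N_j},f)\ge\eps.
\]
These events occur infinitely often a.s., and their probabilities have a positive limit.
\end{proof}

\begin{remark}
The law $\tP_N$ has bounded support. By \cite[Theorem 2.11]{BDM}, $V(\tP_N)$ is thus the infimum of $J(\cdot|\tP_N)$ over neural networks with a bounded, continuous, nonconstant activation. Item 1 shows that these infima converge to $V(X)$. The same infimum under $\P_X$ can be wrong: for the pair \eqref{eq:pair} with $q=\infty$ and $X$ unbounded below, $T(X-f(X))=\infty$ for every bounded $f$. Note also that item 1 makes no claim about the out-of-sample risk $J(f_N|\P_X)$.
\end{remark}

\paragraph{The case of Pareto losses} The law in Proposition \ref{prop:lower} has long gaps. For a regular tail, the deleted losses carry enough weight to offset part of the surplus, and the threshold is smaller.

\begin{theorem}\label{thm:pareto}
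Let $F(x)=|x|^{-a}$ for $x\le-1$, where $a>2$, and let $\gamma_a:=\frac{a-2}{(a-1)(a+2)}$.
\begin{enumerate}
\item If $k_N/N^{\gamma_a}\to\infty$, then $V(\tP_N)\to V(X)$ in probability for all $\rho_1,\rho_2\in\cR$ with $V(X)<\infty$. If $\rho_1$ is strictly convex, the optimal allocations converge in probability to the one for $\P_X$.
\item Otherwise, both convergences fail for the pair \eqref{eq:pair} with $q=\infty$, even if $\tP_N$ is replaced by any $k_N$-correction.
\end{enumerate}
\end{theorem}
The exponent is not monotone in the tail index. Its maximum is $1/9$, attained at $a=4$.

\begin{proof}
Let $\Pi_\Q(y):=\int_{-\infty}^{-y}F_\Q\,dx$ and $\Pi:=\Pi_{\P_X}$, so that $\Pi(y)=y^{1-a}/(a-1)$ for $y\ge1$. We use the formula of \cite{RU}:
\begin{equation}\label{eq:RU}
\ES_\alpha(\Q)\le y+\Pi_\Q(y)/\alpha,\quad\text{with equality if }\alpha=F_\Q(-y)>0.
\end{equation}
We also use the identity $(1-\gamma_a)\frac{a-1}a=\frac a{a+2}$.

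For item 1, every $\rho_g$ is a mixture of Expected Shortfalls. So \eqref{eq:dual} and \eqref{eq:RU} give
\[
V(\tP_N)-V(X)\le\sup_\alpha\big(\ES_\alpha(\tP_N)-\ES_\alpha(X)\big)\le\sup_{y\ge1}y^aH_N(y),\qquad H_N:=\Pi_{\tP_N}-\Pi.
\]
Let $z:=(2N/k_N)^{1/a}$. Since $NF(-z)=k_N/2\to\infty$, we have $G_N(-z)=0$ with probability tending to one. On that event $H_N(y)\le0$ for $y\ge z$. For $y\le z$, the inequality $G_N\le\hF_N$ gives
\[
H_N(y)\le\xi_N(y)-\Pi(z),\qquad\xi_N(y):=\int_{-\infty}^{-y}|\hF_N-F|\,dx.
\]
Fix $t>0$ and put $y_0:=tN^{1/(a+2)}$. From $\E|\hF_N-F|\le\sqrt{F/N}$ we get $\E[\xi_N(y_0)]=O(N^{-a/(a+2)})$, whereas $N^{a/(a+2)}\Pi(z)\to\infty$ by assumption. So, with probability tending to one, $H_N\le0$ on $[y_0,\infty)$. For the remaining range,
\[
\E\Big[\sup_{1\le y\le y_0}y^a\xi_N(y)\Big]\le N^{-1/2}\int_1^\infty\min\{x,y_0\}^ax^{-a/2}\,dx\le C_a\,t^{1+a/2}.
\]
As $t$ is arbitrary, $(V(\tP_N)-V(X))^+\to0$ in probability. Now apply Lemma \ref{lem:gamma} along almost surely convergent subsequences.

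For item 2, pass to a subsequence on which $k_N\le KN^{\gamma_a}$ for some $K$. Put $y:=N^{1/(a+2)}$, $u:=y^{-a}$ and $z:=y^{a/(a-1)}$. Then $Nu=y^2$, $z^{1-a}=u$ and $k_N/N\le Kz^{-a}=o(u)$. Every $k_N$-correction satisfies
\[
\Pi_{\Q_N}(y)-\Pi(y)\ge\zeta_N-zk_N/N-\Pi(z)\ge\zeta_N-(K+1)u,\qquad\zeta_N:=\int_{-z}^{-y}(\hF_N-F)\,dx.
\]
Here $\zeta_N/u=(Nu)^{-1/2}\sum_{i\le N}(B_i-\E[B_i])$ with $B_i:=\min\{(-X_i/y-1)^+,\,z/y-1\}$. The variable $B_i$ is positive with probability $u$, and in that case it is distributed as $\min\{-X-1,z/y-1\}$. Since $X\in L^2$, $Nu\to\infty$ and $z/y\to\infty$, Lindeberg's theorem shows that $\zeta_N/u$ has a nondegenerate normal limit.

For $\alpha:=F_{\Q_N}(-y)$ we have $\alpha/u\to1$ in probability. When $\alpha>0$, \eqref{eq:RU} gives
\[
D(\Q_N)\ge\frac{\zeta_N-(K+1)u}\alpha-W_1(\Q_N,\P_X).
\]
Thus $\liminf\P(D(\Q_N)\ge m)>0$ along the subsequence, for every $m$. Both claims follow from Proposition \ref{prop:pair} with $m$ large.
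\end{proof}

\section{Allocations without strict convexity}\label{sec:strict}
We now return to risk measures that are finite on $L^p$, and to positions $X\in L^p$. The historical values converge, and by Lemma \ref{lem:gamma} the historical allocations approach the \emph{set} of optimal allocations. The question is whether some procedure settles on one of its elements. An \emph{estimator} is any sequence of measurable maps $\widehat f_N:\R^N\to\mathcal C(\R)$, applied to $X_1,\ldots,X_N$. It may depend on the risk measures.

\begin{theorem}\label{thm:nosel}
For every $p\in[1,\infty)$ there are coherent $\rho_1,\rho_2\in\cR$, finite on $L^p$, with the following property. For every estimator there is $X\in L^p$ such that no optimal allocation $f$ for $\P_X$ satisfies $d_X(\widehat f_N,f)\to0$ in probability.
\end{theorem}
\begin{proof}
\emph{Step 1: the agents.} Let $\Gamma(Y):=\|(Y-\E[Y])^-\|_p$ if $p>1$, and $\Gamma:=\Delta_{1/4}$ if $p=1$. Both $-\E+\Delta$ and $-\E+\Gamma$ are coherent members of $\cR$ that are finite on $L^p$ (see \cite[Example 2.3]{KSZ} for $p>1$). Put $v(Y):=(\Delta(Y),\Gamma(Y))$.

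For $j\ge1$, let $r_j:=2-1/(j+1)$ and let $e_j$ be the unit vector in the direction $(1,r_j)$. Put $\beta_j:=1-\sup_{l\ne j}\langle e_l,e_j\rangle\in(0,1)$. For $i=1,2$ set $w_{ij}:=1$ if $i$ and $j$ have the same parity, and $w_{ij}:=1+\beta_j$ otherwise. Define
\[
\rho_i(Y):=-\E[Y]+\tfrac14\sup_jw_{ij}\langle e_j,v(Y)\rangle.
\]
This is a supremum of convex combinations of $-\E$, $-\E+\Delta$ and $-\E+\Gamma$. It is therefore a coherent member of $\cR$, finite on $L^p$.

Suppose that $X\in L^p$ is not constant and $\Gamma(X)/\Delta(X)=r_j$ with $j$ odd. For $l\ne j$ we have $(1+\beta_l)\langle e_l,e_j\rangle\le1-\beta_l^2$. Hence $\rho_1(X)=-\E[X]+\frac14\langle e_j,v(X)\rangle$. If $Y_1+Y_2=X$, subadditivity of $\Delta$ and $\Gamma$ gives
\[
\rho_1(Y_1)+\rho_2(Y_2)\ge-\E[X]+\tfrac14\big\langle e_j,v(Y_1)+(1+\beta_j)v(Y_2)\big\rangle\ge\rho_1(X)+\tfrac14\beta_j\langle e_j,v(Y_2)\rangle.
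\]
Comparison with $(X,0)$ shows that $Y_2$ is constant in every optimal allocation. For even $j$, the same argument shows that $Y_1$ is constant.

\emph{Step 2: the laws.} Fix $\tau\in(0,\frac14]$, with $3\tau^{1-1/p}\le\frac12$ if $p>1$. Start from $\nu_0:=\frac12(\delta_0+\delta_{-1})$, whose ratio $\Gamma/\Delta$ is at most $1$. Suppose that $\nu_{j-1}$ has finite support and ratio below $r_j$. We claim that, for every sufficiently small $\eps_j>0$, there is $x\ge0$ such that
\[
\nu_j:=(1-\eps_j)\nu_{j-1}+\eps_j\delta_{-x}
\]
has ratio exactly $r_j$. Indeed, the ratio is continuous in $x$, and it is below $r_j$ at $x=0$ when $\eps_j$ is small. As $x\to\infty$, homogeneity shows that it tends to the ratio of $-\ind_{\{U\le\eps_j\}}$. This equals $(1-\eps_j)\eps_j^{1/p-1}$ if $p>1$ and $3$ if $p=1$, so it exceeds $2$ for small $\eps_j$.

We always take $\eps_j\le2^{-j}\tau$. Then $\nu_j$ converges in total variation to a law $\nu$, and all these laws give mass at least $\frac14$ to each of $0$ and $-1$. To bound their moments, let $X\sim\nu_j$ and $L:=-X\ge0$. We have $\P(L>1)\le\tau$ and $\Gamma(X)\le2\Delta(X)\le2\E[L]$. If $p>1$, H\"older's inequality gives
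\[
\|L\|_p\le\Gamma(X)+\E[L]\le3\E[L]\le3+3\tau^{1-1/p}\|L\|_p,
\]
so $\|L\|_p\le6$. If $p=1$, then $\Gamma(X)\ge4\E[L\ind_{\{L>1\}}]-\E[L]\ge3\E[L]-4$, so $\E[L]\le4$. By Fatou's lemma, $\nu$ has a finite $p$-th moment.

\emph{Step 3: the contradiction.} Suppose that an estimator converges in probability to an optimal allocation for every $X\in L^p$. Put $t_N:=\widehat f_N(0)-\widehat f_N(-1)$. Under each of the laws above,
\[
d_X(f,h)\ge\tfrac14\big|(f-h)(0)-(f-h)(-1)\big|,
\]
so $t_N$ converges in probability. By Step 1, its limit under $\nu_j$ is $1$ for odd $j$ and $0$ for even $j$.

We choose the $\eps_j$ in Step 2 as follows. Once $\nu_j$ is defined, take $N_j>N_{j-1}$ (with $N_0:=1$) such that, under $\nu_j$, the variable $t_{N_j}$ is within $\frac14$ of its limit with probability at least $0.9$. Then require $\eps_{j+1}\le2^{-j-1}/(10N_j)$. The laws of $N_j$ observations under $\nu_j$ and under $\nu$ differ in total variation by at most $N_j\sum_{l>j}\eps_l\le0.1$. Under $\nu$, therefore, $\P(t_{N_j}\ge\frac34)\ge0.8$ for odd $j$ and $\P(t_{N_j}\le\frac14)\ge0.8$ for even $j$. This contradicts the convergence of $t_N$ under $\nu$.
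\end{proof}

The obstruction is confined to the critical moment. To show this, we use the strictly convex perturbation of \cite[Lemma 2.4]{BDM} with a slowly vanishing weight. The proof is the usual selection argument for vanishing regularization, see \cite{Att}.

\begin{proposition}\label{prop:sel}
Let $p\in[1,\infty)$ and let $\rho_1,\rho_2\in\cR$ be finite on $L^p$. Put $\widetilde\rho:=-\E+S/2\in\cR$ and $\eps_N:=1/\log N$ for $N\ge3$. Let $f_N$ be optimal for $\hP_N$ and the pair $\big((1-\eps_N)\rho_1+\eps_N\widetilde\rho,\ \rho_2\big)$. If $X\in L^r$ for some $r>p$, then there is an optimal allocation $f$ for $\P_X$ and $(\rho_1,\rho_2)$ such that $d_X(f_N,f)\to0$ a.s.
\end{proposition}
\begin{proof}
We may assume $r<\infty$. For every $b>0$,
\[
W_1(\hP_N,\P_X)\le2b\,\|\hF_N-F\|_\infty+b^{1-r}\int|x|^r\,d(\hP_N+\P_X).
\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|\hF_N-F\|_\infty=O(N^{-1/3})$ a.s. Taking $b=N^{1/4}$ shows that $W_1(\hP_N,\P_X)$ decays polynomially a.s. Since $W_r(\hP_N,\P_X)$ is a.s.\ bounded, H\"older's inequality yields $W_p(\hP_N,\P_X)=o(\eps_N)$ a.s.

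The functionals $\rho_1,\rho_2,\widetilde\rho$ are finite, convex and l.s.c.\ on $L^p$, hence locally Lipschitz. The set $\{h(X):h\in\cA\}$ is compact in $L^p$, and $\ide-h\in\cA$ whenever $h\in\cA$. So replacing $\hP_N$ by $\P_X$ changes the perturbed objective by $o(\eps_N)$, uniformly on $\cA$. Put $\Lambda(h):=\widetilde\rho(h(X))-\rho_1(h(X))$. For every optimal allocation $h$ for $\P_X$ we obtain
\[
J(f_N|\P_X)+\eps_N\Lambda(f_N)\le V(X)+\eps_N\Lambda(h)+o(\eps_N).
\]
Both $J(\cdot|\P_X)$ and $\Lambda$ are continuous on $\cA$, and $J(f_N|\P_X)\ge V(X)$. It follows that every limit point of $(f_N)$ is optimal and minimizes $\Lambda$ over the convex set of optimal allocations. On this set the two convex summands of $J$ have a constant sum, so each is affine. Thus $\Lambda$ is strictly convex there modulo constants, and its minimizer $f$ is unique up to $d_X$-distance zero.
\end{proof}

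\end{document}
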